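# EXPONENTIAL WEIGHTS IN CONTINUOUS TIME WITHOUT DIFFERENTIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorin (2009) proved that the continuous time exponential weight algorithm on $K$ actions has total regret at most $\log K$ against any measurable payoff process in $[0,1]^K$. We obtain this theorem, with the same constant, by multiplying the arithmetic-geometric mean inequality along a partition of the time interval. No function is differentiated. The same product gives the discrete time bound, and the extensions to partial information and internal consistency follow.

## 1. Presentation

This note gives an elementary proof of the main result of Sorin (2009, Theorem 3.1), the external consistency of exponential weights in continuous time. It also recovers the discrete time results that he derives from it.

The proofs known to us differentiate some quantity along the trajectory. Sorin solves a differential equation for the total weight. Kwon and Mertikopoulos (2017) and Ying (2024) differentiate the conjugate of a regularizer. The shortest proof, due to Hofbauer, Sorin and Viossat (2009), differentiates the logarithm of one probability. The payoffs being only measurable, each of these needs a chain rule for absolutely continuous paths. A second estimate then leads to discrete time.

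Here both results come from one finite inequality, and the whole proof of the main theorem consists of Lemma 2.1 and the paragraph following Theorem 3.1. The gain is in the tools required and in the common treatment of the two time scales. For a reader who takes the chain rule as given and wants only the continuous bound, the computation of Hofbauer, Sorin and Viossat remains shorter on the page. Section 6 gives this comparison and the origin of the ingredients.

The model is the following. $K$ denotes a finite set of actions and also its cardinality, and $\Delta(K)$ is the simplex. At stage $n$ a predictor draws an action $k_n$ with law $p_n\in\Delta(K)$ and nature selects $X_n\in[0,1]^K$. Both choices may depend on the past, and they are independent given the past. The predictor receives $x_n=X_n^{k_n}$ and observes $X_n$. We write $S_n=\sum_{m=1}^nX_m$, with $S_0=0$.

**Definition**

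A strategy is *externally consistent* if, whatever the behavior of nature,
$$\limsup_{n\to\infty}\ \max_k\ \frac1n\sum_{m=1}^n(X_m^k-x_m)\le0\quad\text{a.s.}$$

Section 2 proves the finite inequality and the discrete bound, and Section 3 proves the main theorem. Section 4 compares the two algorithms and deals with almost sure convergence. Section 5 treats the two extensions.

## 2. Exponential weights: discrete time

**Notation**

For $a\in\mathbb R^K$, define $L(a)\in\Delta(K)$ by
$$L^k(a)=\frac{e^{a^k}}{\sum_je^{a^j}}.$$
Inequalities between vectors hold componentwise. The arithmetic-geometric mean inequality states that $\sum_jq^je^{y^j}\ge e^{\langle q,y\rangle}$ for $q\in\Delta(K)$ and $y\in\mathbb R^K$. It follows by averaging $e^z\ge1+z$ over the points $z=y^j-\langle q,y\rangle$.

**Lemma 2.1.** *For any vectors $a_0=0,a_1,\dots,a_n$ in $\mathbb R^K$ and any $k$:*
$$a_n^k-\sum_{m=1}^n\langle L(a_m),a_m-a_{m-1}\rangle\le\log K.$$

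**Proof**

If $b=a+d$, the definition of $L$ and the arithmetic-geometric mean inequality give
$$\frac{L^k(b)}{L^k(a)}=e^{d^k}\,\frac{\sum_je^{a^j}}{\sum_je^{b^j}}=\sum_jL^j(b)\,e^{d^k-d^j}\ \ge\ e^{d^k-\langle L(b),d\rangle}.\tag{1}$$
Multiply over the pairs $(a,b)=(a_{m-1},a_m)$. The left side telescopes to $KL^k(a_n)\le K$. Take logarithms. ∎

**Definition**

For $A>0$, the algorithm $EW(A)$ plays $p_m=L(AS_{m-1})$ at stage $m$.

**Proposition 2.1.** *$EW(A)$ satisfies, for all $n$ and $k$:*
$$\sum_{m=1}^n\big(X_m^k-\langle p_m,X_m\rangle\big)\le\frac{\log K}{A}+nA.$$

**Proof**

Lemma 2.1 with $a_m=AS_m$ gives $\sum_m(X_m^k-\langle p_{m+1},X_m\rangle)\le(\log K)/A$. In one stage each weight is multiplied by a factor in $[1,e^A]$. Hence $p_m\ge e^{-A}p_{m+1}$, and $\langle p_{m+1}-p_m,X_m\rangle\le1-e^{-A}\le A$. ∎

**Remark**

If $\frac1{2\sqrt N}\le A\le\frac1{\sqrt N}$, the bound is at most $M\sqrt N$ for all $n\le N$, where $M=1+2\log K$. The values $A=\log(1+1/\sqrt N)$ and $A=1/\sqrt N$ give Proposition 2.1 and Lemma 4.1 of Sorin (2009) respectively.

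## 3. Exponential weights: continuous time

Let $X_t$, $t\ge0$, be measurable with values in $[0,1]^K$, or more generally locally integrable with values in $\mathbb R^K$. In this section $S_t=\int_0^tX_s\,ds$.

**Definition**

The continuous time algorithm $CTEW$ plays $p_t=L(S_t)$ at time $t$.

**Theorem 3.1** (Sorin). *$CTEW$ satisfies, for all $T>0$ and all $k$:*
$$\frac1T\Big(\int_0^TX_s^k\,ds-\int_0^T\langle p_s,X_s\rangle\,ds\Big)\le\frac{\log K}{T}.$$

**Proof**

Let $\tau_n(s)$ be $s$ rounded up to a multiple of $T/n$. For $a_m=S_{mT/n}$, Lemma 2.1 reads
$$\int_0^TX_s^k\,ds-\int_0^T\langle p_{\tau_n(s)},X_s\rangle\,ds\le\log K.$$
Since $p$ is continuous, $p_{\tau_n(s)}\to p_s$ uniformly on $[0,T]$. Let $n\to\infty$. ∎

**Remarks**

1) The argument is pathwise, so $X$ may be random and may react to the predictor.

2) The constant is optimal. If $X_t$ is always the $k$-th unit vector, the total regret is $\log\frac{Ke^T}{e^T+K-1}$, which tends to $\log K$.

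## 4. Convergence

No comparison between the two algorithms was needed above. Such a comparison is nevertheless contained in (1). The next statement is Proposition 4.1 of Sorin (2009), without the factor $e^{-A}$ in his lower bound.

**Proposition 4.1.** *Let $\{p_m\}$ be $EW(A)$ for $\{X_m\}$. Put $Y_t=X_m$ on $[(m-1)A,mA)$ and let $\{q_t\}$ be $CTEW$ for $\{Y_t\}$. Then*
$$\sum_{m=1}^n\langle p_m,X_m\rangle\le\frac1A\int_0^{nA}\langle q_t,Y_t\rangle\,dt\le e^A\sum_{m=1}^n\langle p_m,X_m\rangle.$$

**Proof**

Multiplying (1) for $(a,b)$ by (1) for $(b,a)$ gives $\langle L(b)-L(a),b-a\rangle\ge0$. Thus $u\mapsto\langle L(AS_{m-1}+uX_m),X_m\rangle$ is nondecreasing. On the $m$-th interval this yields
$$\langle p_m,X_m\rangle\le\langle q_t,Y_t\rangle\le\langle p_{m+1},X_m\rangle\le e^A\langle p_m,X_m\rangle.$$
Integrate and sum over $m$. ∎

Almost sure consistency follows by the usual restarting argument. Take block lengths $N_b\to\infty$ with $N_{b+1}\le N_1+\dots+N_b$ for $b\ge1$. Let $\sigma$ run a fresh copy of $EW(\log(1+1/\sqrt{N_b}))$ on block $b$. This includes the strategy of Sorin (2009, Theorem 2.1), which uses at least $n_{m+1}/\sqrt{n_m}$ blocks of length $n_m$ before moving to length $n_{m+1}$.

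**Theorem 4.1.** *The strategy $\sigma$ is externally consistent.*

**Proof**

If stage $n$ lies in block $b+1$, then $n\ge N_1+\dots+N_b\ge N_{b+1}$. The Remark of Section 2, applied on each block, gives
$$\sum_{m=1}^n\big(X_m^k-\langle p_m,X_m\rangle\big)\le M\Big(\sum_{i\le b}\sqrt{N_i}+\sqrt n\Big),$$
which is $o(n)$ because $N_i\to\infty$.

It remains to control $U_n=\sum_{m\le n}(\langle p_m,X_m\rangle-x_m)$. This is a martingale with increments bounded by $1$, so $E(U_n^2)\le n$. Hence $\sum_j(U_{j^2}/j^2)^2$ has finite expectation, and $U_{j^2}/j^2\to0$ a.s. Since $|U_n-U_{j^2}|\le2j$ for $j^2\le n<(j+1)^2$, we get $U_n/n\to0$ a.s. ∎

## 5. Extensions

### 5.1 Partial information

Suppose that the predictor observes only $x_m$. Following Auer, Cesa-Bianchi, Freund and Schapire (2002), fix $\gamma\in(0,1)$ and $A>0$ and set
$$\hat p_m=L\Big(A\sum_{i<m}\hat X_i\Big),\qquad p_m^k=(1-\gamma)\hat p_m^k+\frac\gamma K,\qquad\hat X_m^k=\frac{x_m}{p_m^k}\,\mathbf 1_{\{k_m=k\}}.$$

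**Proposition 5.1.** *With $c=e^{AK/\gamma}/(1-\gamma)$, for all $n$ and $k$:*
$$\sum_{m=1}^n\big(\hat X_m^k-\langle p_m,\hat X_m\rangle\big)\le\frac{\log K}{A}+(c-1)n.$$

**Proof**

Since $0\le\hat X_m^k\le K/\gamma$, one has $\hat p_{m+1}\le e^{AK/\gamma}\hat p_m\le c\,p_m$. Lemma 2.1 with $a_m=A\sum_{i\le m}\hat X_i$ then gives
$$\sum_m\hat X_m^k\le\frac{\log K}{A}+c\sum_m\langle p_m,\hat X_m\rangle.$$
Finally $\langle p_m,\hat X_m\rangle=x_m\le1$. ∎

For $\gamma=n^{-1/3}$ and $A=n^{-2/3}$, the bound divided by $n$ is $O(n^{-1/3})$, as in Proposition 5.2 of Sorin (2009).

### 5.2 Internal consistency

We treat pairs of actions as actions, as in Stoltz and Lugosi (2005). For a $K\times K$ matrix $B$, let $\psi(B)$ be the stationary law of the Markov chain with jump rates $e^{B(k,l)}$. Thus $\mu=\psi(B)$ satisfies $\mu^k\sum_le^{B(k,l)}=\sum_l\mu^le^{B(l,k)}$ for each $k$.

Let $Z(\mu,x)$ be the matrix with entries $\mu^k(x^l-x^k)$. With $L$ now acting on $\mathbb R^{K\times K}$, one has
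$$\langle L(B),Z(\psi(B),x)\rangle=0\qquad\text{for all }x\in\mathbb R^K,\tag{2}$$
since stationarity makes the coefficient of each $x^k$ vanish.

**Proposition 5.2.** *Let the payoffs lie in $[0,1]^K$.*

*(i) If $B_t=\int_0^tZ(\psi(B_s),X_s)\,ds$ for all $t$, then $B_t(k,l)\le2\log K$.*

*(ii) If $Q_0=0$ and $Q_m=Q_{m-1}+Z(\psi(AQ_{m-1}),X_m)$, then $Q_n(k,l)\le(2\log K)/A+nA$.*

**Proof**

By (2), part (i) is Theorem 3.1 for $K^2$ actions.

For (ii), two entries of $Z(\mu,x)$ differ by at most $\mu^k$ if both are in row $k$, and by at most $\mu^k+\mu^{k'}\le1$ if they are in distinct rows $k,k'$. Subtracting the smallest entry therefore puts all entries in $[0,1]$, and it changes neither the weights $L$ nor the regrets. Apply Proposition 2.1 for $K^2$ actions and use (2). ∎

For $A$ proportional to $(\log n)/n$, part (ii) gives the upper bound $O(1/\log n)$ on $Q_n/n$ of Sorin (2009, Proposition 5.4). It uses neither Gronwall's lemma nor a perturbation bound for stationary laws. For $A=1/\sqrt n$ it gives the known rate $O(1/\sqrt n)$; see Cesa-Bianchi and Lugosi (2003).

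## 6. Comments

The closest earlier proof is that of Hofbauer, Sorin and Viossat (2009), who integrate the replicator equation
$$\frac{d}{dt}\log p_t^k=X_t^k-\langle p_t,X_t\rangle$$
and conclude from $p_T^k\le1$. Inequality (1) is a finite difference form of this equation, and our last step in Lemma 2.1 is theirs.

For measurable $X$ the equation holds only almost everywhere. Deriving it from the definition of $p_t$ uses Lebesgue's differentiation theorem, and integrating it uses the fundamental theorem of calculus for absolutely continuous functions. One may instead prove it for regular $X$ and add a density argument. Inequality (1) holds for every pair of vectors and has no remainder term. For payoffs in $[0,1]^K$, our proof therefore uses only the linearity and positivity of the integral.

The statement of Lemma 2.1 is known. It is the entropic case of the "be the leader" inequality; see Kalai and Vempala (2005), Cesa-Bianchi and Lugosi (2006) and, for exponential weights with one step of look-ahead, Piliouras, Sim and Skoulakis (2021, Theorem 3.2). Inequality (1) expresses the convexity of $a\mapsto\log\sum_je^{a^j}$. Comparing a strategy with its look-ahead version, as in Proposition 2.1, is the method of Kalai and Vempala.

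What this note adds is the observation that the look-ahead inequality, read along a partition, already proves Sorin's theorem. We know of no earlier derivation of the theorem in this form, though it may be folklore. The argument relies on convexity, so it does not cover the general $C^1$ potentials of Sorin (2009, Proposition 3.1).
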